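\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Optimal Recovery of Manifold Distances\\ from Approximate Eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate distances in an unknown compact $d$-dimensional Riemannian manifold from the first $r$ eigenpairs of a graph Laplacian. The eigenpairs are known on a $\delta$-net, and they match those of the Laplace-Beltrami operator up to an error $\eta$. For metrics bounded in $C^s$, $s>2$ not an integer, a variant of Connes' Distance Formula recovers the untruncated distances with error of order
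$\eta+(\eta r^{-2/d})^{s/(s+2)}+\delta^s$,
uniformly for $r_0\le r\le\delta^{-\theta d}$ and any fixed $\theta<1$. For $d\ge2$ no estimator does better in any of the three terms. On a smooth manifold this replaces Asta's bound $r^4(r^{1-N}+\epsilon+\delta)$ for spectrally truncated distances, where $\epsilon$ is the uniform spectral error, by the bound $\epsilon+r^{-N}+\delta^N$ for true distances.
\end{abstract}

\section{Introduction}

Configurations of a molecule, images of an object in changing pose, and latent positions of the nodes in a network are all commonly modelled as points of a low-dimensional manifold $M$ that is never observed directly. Much of what one wants to know about $M$ is a function of the intrinsic distances $\dist_M(x_a,x_b)$ between the sample points. Spectral methods summarize a sample by the first few eigenvalues and eigenvectors of a graph Laplacian $L$, and a large literature bounds the difference between these and the eigenpairs of the Laplace-Beltrami operator. This paper determines how accurately such a summary determines the distances.

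The starting point is a theorem of Asta \cite[Theorem 5]{Asta}. It concerns an estimator $\hat d_{L;q;r}$ modelled on Connes' Distance Formula \cite{Connes},
\begin{equation}\label{eq:connes}
\dist_M(x,y)=\sup\{f(x)-f(y): f\in C^\infty(M),\ \|\nabla f\|_\infty\le1\}.
\end{equation}
If the sample has covering radius $\delta$ and the first $r$ eigenpairs have uniform error $\epsilon$, the theorem states that
\begin{equation}\label{eq:asta}
|\hat d_{L;q;r}(x_a,x_b)-\dist_{M;q}(x_a,x_b)|=\cO\Big(r^4\,\mathrm{diam}_M^2\Big(\sum_{\ell\ge r}\ell^{-N}+\epsilon+\delta\Big)\Big).
\end{equation}
Here $\dist_{M;q}$ is the truncated distance, obtained by restricting \eqref{eq:connes} to combinations of the first $q<r$ eigenfunctions. No rate for $\dist_M$ itself is given there.

We construct a different estimator $\hat d$ from the same input. For a smooth manifold and any $N$ it satisfies
\begin{equation}\label{eq:intro}
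|\hat d(x_a,x_b)-\dist_M(x_a,x_b)|=\cO(\epsilon+r^{-N}+\delta^N)
\end{equation}
[Corollary \ref{cor:smooth}]. Thus the target is the true distance, the factor $r^4$ is gone, and the covering radius enters to any power. Behind \eqref{eq:intro} is a sharp statement. For metrics bounded in $C^s$, and a spectral error $\eta$ that is weaker than $\epsilon$, the minimax error is of order
\begin{equation}\label{eq:rate}
\cE=\eta+\big(\eta\,r^{-2/d}\big)^{s/(s+2)}+\delta^s
\end{equation}
[Theorems \ref{thm:upper} and \ref{thm:lower}]. For a fixed number of eigenpairs the distances therefore depend on the data in a H\"older way, with exponent exactly $s/(s+2)$. The dependence becomes Lipschitz once $r\gtrsim\eta^{-d/s}$. We know of no earlier sharp rate for this problem.

The estimator keeps two ideas from \cite{Asta}: gradients are computed from Laplacians of squares, and one needs two cutoffs $q<r$ so that these squares stay in the observed part of the spectrum. It departs from \cite{Asta} in three ways. First, the Laplacian is refitted at each sample point by a convex program, which reads the metric off the eigenvalue equations. Second, the metric is interpolated between sample points, which removes the first-order error in $\delta$. Third, the test functions in \eqref{eq:connes} are arbitrary smooth functions of the first $q$ eigenvectors, and not only linear ones. This removes the truncation bias.

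The result has limits. The upper bound needs $r\le\delta^{-\theta d}$ for some $\theta<1$, a range that contains the range $r<\delta^{-1/4}$ in which \eqref{eq:asta} is informative. The estimator uses upper bounds for $\eta$ and $\delta$ and the parameters of the smoothness class. Its last step is a convex but infinite-dimensional program, and we make no claim about running time.

\section{Conventions}

Fix a dimension $d\ge1$, a non-integer $s>2$, and numbers $A\ge1$ and $\theta\in(0,1)$. Positive constants $c,C$ depend only on these four numbers unless a subscript says otherwise, and so do the constants in $\cO(\cdot)$ and $\asymp$. Put
\[
s_+=\lfloor s\rfloor+2,\qquad m=\lceil s/(1-\theta)\rceil .
\]
Vectors carry the Euclidean norm and matrices the operator norm. We write $\cP_k$ for the polynomials on $\R^d$ of degree at most $k$, $|p|$ for the norm of the coefficient vector of $p$, and $\Delta_0$ for the Euclidean Laplacian. Laplacians are negative semidefinite. The non-zero eigenvalues of a matrix $L$ are $\lambda_{1;L}\ge\lambda_{2;L}\ge\cdots$, and $e_{1;L},e_{2;L},\dots$ are chosen eigenvectors, viewed as functions of the sample points $x_1,\dots,x_n$. These points form a \emph{$\delta$-net} if every point of $M$ is within distance $\delta$ of one of them.

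\section{Background}

\subsection{Geometry}

A chart is \emph{harmonic} if its coordinate functions are harmonic. In such a chart the Laplace-Beltrami operator is $\Delta=g^{jk}\partial_j\partial_k$, where $(g^{jk})$ is the inverse metric, and the metric has its best possible regularity \cite{DK}.

\begin{defn}
Let $\cM=\cM(d,s,A)$ be the class of smooth, closed, connected Riemannian $d$-manifolds of volume at most $A$ in which every point is the centre of a harmonic chart onto $B(0,1/A)\subset\R^d$ with
\[
(g^{jk}(0))=I,\qquad \tfrac12I\preceq(g^{jk})\preceq2I,\qquad \|g^{jk}\|_{C^s}\le A .
\]
\end{defn}

We fix one such chart at each point. By compactness, every smooth closed connected manifold lies in $\cM(d,s,A)$ for each $s$ and some $A$. Members of $\cM$ have volume at least $c$ and diameter at most $C$, and their balls of radius $t$ have volume at most $Ct^d$. Formula \eqref{eq:connes} holds on each of them, by smooth approximation of Lipschitz functions \cite{GW}.

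\subsection{Laplace-Beltrami Operator}

Let $0>\lambda_1\ge\lambda_2\ge\cdots$ be the non-zero eigenvalues of $\Delta$. An \emph{$r$-frame} is a list $e_1,\dots,e_r$ with $\Delta e_i=\lambda_ie_i$ whose Gram matrix in $L^2(M)$ has spectrum in $[1/A,A]$. Orthonormal eigenfunctions are an example. We allow this slack because the correct normalization of an eigenvector depends on the unknown volume and sampling density.

\begin{defn}\label{def:acc}
The first $r$ eigenpairs of $L$ are \emph{$\eta$-accurate} if some $r$-frame satisfies
\[
\max_{i\le r}|\lambda_{i;L}-\lambda_i|\le\eta|\lambda_r|,\qquad
\max_{a\le n}\frac1r\sum_{i\le r}|e_{i;L}(x_a)-e_i(x_a)|^2\le\eta^2 .
\]
\end{defn}

For comparison, let $\epsilon_{L;r}$ be the minimum, over orthonormal $r$-frames, of
\[
\max_{i\le r,\ a\le n}\max\big(|\lambda_{i;L}-\lambda_i|,\ |e_{i;L}(x_a)-e_i(x_a)|\big).
\]
The error used in \cite{Asta} also measures the eigenvectors off the sample, so it is at least as large. Once $|\lambda_r|\ge1$, the first $r$ eigenpairs are $\epsilon_{L;r}$-accurate.

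\subsection{Geometric Estimation}

\subsubsection{Distance Estimation}
When exact Euclidean coordinates of samples from a submanifold are available, minimax rates for distances are known \cite{AC,ABL}. Those estimators use information that is absent here. We borrow from Aamari, Berenfeld and Levrard \cite{ABL} the idea of measuring distances in a thin tube around an estimate of the manifold.

Finitely many eigenfunctions embed $M$ almost isometrically after weighting \cite{BBG,Portegies}. Wang and Zhu \cite{WZ} show that the first and second derivatives of such an embedding are uniformly independent, and they improve the isometry to any order by corrections computed from the known metric. Proposition \ref{prop:harm}(iv) is a higher-order form of this independence. Stability theorems for Gel'fand's inverse problem use observations on only part of $M$. That is a harder problem, with a double-logarithmic bound for spectral data \cite{BKL} and a H\"older bound with exponent $1/24$ for heat kernel data \cite{FILLN}.

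\subsubsection{Gradient Estimation}
The identity $\|\nabla f\|^2=\frac12\Delta f^2-f\Delta f$ is used to estimate metrics from graph Laplacians in \cite{PM,BG,Asta,JL}, and \cite{JL} also computes distances by maximizing under a gradient constraint. In known coordinates, the coefficients of an elliptic operator have been fitted to eigenpairs in \cite{CV,NBC} and recovered from finitely many solutions in \cite{BU}. Our weights are related to the minimal differentiation formulas of Davydov and Schaback \cite{DS}, which also need coordinates. For smooth metrics, products of eigenfunctions are known to be concentrated in a bounded multiple of the frequency range of the factors \cite{LSS,Wyman}. We need a version for $C^s$ metrics in H\"older norms, which we prove in the Appendix.

\subsubsection{Laplacian Estimation}
As in \cite{Asta}, any matrix $L$ with accurate eigenpairs may be used. For neighbourhood graphs on independent samples, \cite[Theorem 2.6]{CGL} gives uniform convergence of eigenvectors at the rate $(\log n/n)^{1/(d+4)}$. The limits are eigenfunctions of a weighted operator, which is a multiple of $\Delta$ under uniform sampling.

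\section{Distance Estimator}\label{sec:est}

The input consists of the first $r$ eigenpairs of $L$ and the numbers $\eta\ge0$ and $\delta>0$. The construction involves three constants $\kappa,\tau,C_*$, which are fixed in the proofs. Put
\[
\Lambda=|\lambda_{r;L}|^{1/2},\qquad \sigma=\Lambda^{-s},\qquad h=\Lambda\delta,\qquad
D=\Lambda^{-2}\,\mathrm{diag}(\lambda_{1;L},\dots,\lambda_{r;L}).
\]
Let $q$ be the largest index with $|\lambda_{q;L}|\le\kappa^2\Lambda^2$. Let $Y_a=r^{-1/2}(e_{i;L}(x_a))_{i\le r}\in\R^r$, and let $y_a\in\R^q$ consist of the first $q$ coordinates of $Y_a$.

\medskip\noindent\textbf{Step 1: refitting the Laplacian.} For each $a$, let $w\in\R^n$ minimize the convex function
\[
J_a(w)=\Big\|\sum_bw_b(Y_b-Y_a)-DY_a\Big\|+\sum_b|w_b|\big(\eta+\sigma\|Y_b-Y_a\|^{s+2}\big),
\]
and set
\[
G_a=\tfrac12\sum_bw_b(y_b-y_a)(y_b-y_a)^{\top}.
\]
A minimizer exists, because $J_a$ is coercive in the variables on which it depends. The matrix $G_a$ estimates the inner products of the gradients of the first $q$ eigenfunctions at $x_a$.

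\medskip\noindent\textbf{Step 2: interpolation.} Let $\gamma_1,\dots,\gamma_d$ be the $d$ largest eigenvalues of $G_a$, with orthonormal eigenvectors $\xi_1,\dots,\xi_d$. Let $\pi_a$ be the $d\times q$ matrix with rows $\gamma_j^{-1/2}\xi_j^\top$. Put
\[
\varrho=(h+\eta)/\tau,\qquad N_a=\{b:\|y_b-y_a\|\le\varrho/\tau\},\qquad u_{ab}=\pi_a(y_b-y_a).
\]
A \emph{virtual sample} is any pair $(y,G)=\sum_{b\in N_a}v_b\,(y_b,G_b)$ for which $\sum|v_b|\le2$ and, for some $u\in\R^d$ with $\|u\|\le\varrho$,
\begin{equation}\label{eq:reproduce}
\sum_{b\in N_a}v_b\,p(u_{ab})=p(u)\qquad\text{for all }p\in\cP_m .
\end{equation}

\medskip\noindent\textbf{Step 3: Connes' formula.} Let $\beta=C_*\cE$, with $\cE$ as in \eqref{eq:rate}. Define $\hat d(x_a,x_b)$ to be the value of the following problem over $F\in C^\infty(\R^q)$, where the balls are closed:
\begin{center}
\begin{tabular}{rl}
\textbf{maximize}&$\Lambda^{-1}\big(\min_{B(y_a,\eta)}F-\max_{B(y_b,\eta)}F\big)$\\[2pt]
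\textbf{subject to}&$\nabla F(y')^\top(G+\beta I)\nabla F(y')\le1$\\
&for all virtual samples $(y,G)$ and all $y'\in B(y,\beta)$.
\end{tabular}
\end{center}
Under the hypotheses below all these steps are defined and each $G+\beta I$ is positive semidefinite, so this problem is convex.

\begin{thm}\label{thm:upper}
There are positive constants $\kappa,\tau,C_*,r_0,\eta_0,C$ with the following property. Let $x_1,\dots,x_n$ be a $\delta$-net of $M\in\cM$, let $r_0\le r\le\delta^{-\theta d}$, and let the first $r$ eigenpairs of $L$ be $\eta$-accurate, with $\eta\le\eta_0$. Then for all $a,b$,
\[
0\le\dist_M(x_a,x_b)-\hat d(x_a,x_b)\le C\big(\cE\,\dist_M(x_a,x_b)+\eta r^{-1/d}\big).
\]
In particular the error is $\cO(\cE)$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $d\ge2$ and let $A$ be sufficiently large in terms of $d$ and $s$. Let $\eta\in[0,1]$, $\delta\in(0,1]$ and $1\le r\le\delta^{-d}$. For every estimator $\tilde d$ that is a function of the first $r$ eigenpairs, there are $M\in\cM$, a $\delta$-net of $M$, and a symmetric negative semidefinite $L$ whose first $r$ eigenpairs are $\eta$-accurate, such that
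\[
\max_{a,b}|\tilde d(x_a,x_b)-\dist_M(x_a,x_b)|\ge c\,\cE .
\]
\end{thm}

Theorem \ref{thm:lower} refers to accuracy in the sense of Definition \ref{def:acc}. The upper bound also applies to the stricter error $\epsilon_{L;r}$, as follows.

\begin{cor}\label{cor:smooth}
Fix a smooth closed connected manifold $M$ and $N\ge1$. There are $r_0,\epsilon_0,\delta_0,C>0$ and a choice of the constants in the estimator, all depending on $M$ and $N$, such that the following holds for every $\delta$-net with $\delta\le\delta_0$. If $r\ge r_0$ and $\epsilon_{L;r}\le\epsilon\le\epsilon_0$, then the estimator built from the first $\min(r,\lfloor\delta^{-d/2}\rfloor)$ eigenpairs, with $\eta=\epsilon$, has error at most
\[
C(\epsilon+r^{-N}+\delta^N).
\]
The estimator built from the first $r_0$ eigenpairs has error at most $C(\epsilon^{1-1/N}+\delta^N)$.
\end{cor}

A random sequence $X_1,X_2,\dots$ is \emph{equidistributed} from a density if its empirical measures converge weakly to that density almost surely.

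\begin{cor}\label{cor:stoch}
Let $X_1,X_2,\dots$ be equidistributed from a positive smooth density on $M$, and let $L_n$ be an operator on functions of $X_1,\dots,X_n$. There is a number $r_0$, depending only on $M$, such that if $\epsilon_{L_n;r_0}\to0$ almost surely, then for suitable deterministic $\eta_n,\delta_n$,
\[
\max_{a,b\le n}|\hat d(X_a,X_b)-\dist_M(X_a,X_b)|\to0\quad\text{a.s.}
\]
Suppose also that the samples are independent draws from the density, and that $\epsilon_{L_n;r}=\cO(n^{-\gamma})$ almost surely for each $r$, with $\gamma>0$ fixed. Then for every $\gamma'<\gamma$, a fixed number of eigenpairs gives error $\cO(n^{-\gamma'})$ almost surely.
\end{cor}

\section{Proofs}

For $\mu>0$ let $M_\mu$ be $M$ with all lengths multiplied by $\mu$. Its charts are the charts of $M$ multiplied by $\mu$, so their coefficients are $g^{jk}(z/\mu)$. On $M_\mu$, let $\|f\|_{C^t}$ be the supremum over these charts of the H\"older norm on $B(0,1)$. Let $V_\omega$ be the span of the eigenfunctions of $M_\mu$ with $|\lambda|\le\omega^2$, constants included.

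Until the end of the proof of Theorem \ref{thm:upper} we assume its hypotheses and work on $M_\Lambda$. The symbols $\Delta,\nabla,\dist,V_\omega$ and all norms refer to $M_\Lambda$, and the sample is an $h$-net. We increase $r_0$ and decrease $\eta_0$ finitely many times.

\subsection{Derivative bounds}

The following proposition, proved in the Appendix, contains all the harmonic analysis that we need. It fixes the constant $\kappa$.

\begin{prop}\label{prop:harm}
There are $\kappa\in(0,\frac14]$ and $\Lambda_0$ such that the following hold on $M_\Lambda$ for all $M\in\cM$ and $\Lambda\ge\Lambda_0$, with $\sigma=\Lambda^{-s}$.
\begin{enumerate}[label=(\roman*)]
\item If $f\in V_2$, then $\|f\|_{C^{s+2}}\le C\min(\|f\|_\infty,\|f\|_2)$.
\item If $f\in V_{2\kappa}$, then on the unit ball of each chart $f=f^\sharp+f^\flat$, where $\|f^\sharp\|_{C^k}\le C_k\|f\|_\infty$ for all $k$ and $\|f^\flat\|_{C^{s+2}}\le C\sigma\|f\|_\infty$.
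\item If $f\in V_{2\kappa}$, then some $F\in V_{1/2}$ satisfies $\|F\|_2\le\|f\|_\infty\|f\|_2$ and $\|f^2-F\|_{C^{s+2}}\le C\sigma\|f\|_\infty^2$.
\item Each $p\in\cP_{s_+}$ is the Taylor polynomial of degree $s_+$, at the centre of any given chart, of some $F\in V_{\kappa/2}$ with $\|F\|_2\le C|p|$.
\item For all $x,x'$, some $F\in V_{\kappa/2}$ satisfies $\|F\|_2\le C$ and $|F(x)-F(x')|\ge\min(1,\dist(x,x'))$.
\end{enumerate}
\end{prop}

Let $e_1,\dots,e_r$ be the frame in Definition \ref{def:acc}, and put
\[
\Phi=r^{-1/2}(e_1,\dots,e_r),\qquad \phi=r^{-1/2}(e_1,\dots,e_q),\qquad
\Gamma=(\nabla\phi_i\cdot\nabla\phi_j)_{i,j\le q}.
\]

\begin{lem}\label{lem:map}
We have $\Lambda\asymp r^{1/d}$ and $h\le C\delta^{1-\theta}$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $V_{1/2}\subset\mathrm{span}(1,e_1,\dots,e_r)\subset V_2$ and $V_{\kappa/2}\subset\mathrm{span}(1,e_1,\dots,e_q)\subset V_{2\kappa}$.
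\item $\|\ip\xi\Phi\|_2\asymp\|\xi\|$ and $\|\ip\xi\Phi\|_{C^{s+2}}\le C\|\xi\|$ for all $\xi\in\R^r$.
\item $\|\phi(x)-\phi(x')\|\asymp\|\Phi(x)-\Phi(x')\|\asymp\min(1,\dist(x,x'))$.
\item $\Gamma$ is $C$-Lipschitz and has rank $d$, and its non-zero eigenvalues lie in $[c,C]$.
\item $\|Y_a-\Phi(x_a)\|\le\eta$ and $\|DY_a-\Delta\Phi(x_a)\|\le C\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
For small $\eta_0$, the rescaled eigenvalue errors are at most $2\eta\le\kappa^2/2$. This gives (a).

Suppose $\Lambda\ge\Lambda_0$. The sum of the squares of an orthonormal basis of $V_\omega$, evaluated at $x$, is the squared norm of evaluation at $x$. It is at most $C$ for $\omega=2$ by Proposition \ref{prop:harm}(i), and at least $c$ for $\omega=1/2$ by (iv). Integrating gives $\dim V_2\le C\Lambda^d$ and $\dim V_{1/2}\ge c\Lambda^d$, so $r\asymp\Lambda^d$. If $\Lambda<\Lambda_0$, the upper bound on $M_{\Lambda_0}$ gives $r\le C$, which we exclude by the choice of $r_0$. The bound on $h$ follows from $r\le\delta^{-\theta d}$.

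The Gram matrix of the components of $\Phi$ in $L^2(M_\Lambda)$ is comparable to $\Lambda^dr^{-1}I\asymp I$. With (i) this gives (b), and hence the upper bounds in (c). The function in (v) is a constant plus $\ip\xi\phi$. These two terms are orthogonal, so $\|\xi\|\le C$, and the lower bounds in (c) follow.

By (c), the singular values of $d\phi$ lie in $[c,C]$. Since $\Gamma=d\phi\,d\phi^*$ and $\xi^\top\Gamma\xi=\|\nabla\ip\xi\phi\|^2$, we get (d). Part (e) follows from Definition \ref{def:acc}, $\|D\|\le1$ and $\|\Phi\|\le C$.
\end{proof}

In particular $h$, $\sigma$ and $\cE$ are as small as we wish, and
\begin{equation}\label{eq:E}
\cE\asymp\eta+\eta^{s/(s+2)}\sigma^{2/(s+2)}+\sigma h^s,\qquad h^{m+1}\le C\delta^s .
\end{equation}

\subsection{Discretizations}

The first lemma is the standard norming set argument \cite{JSW}.

\begin{lem}\label{lem:norming}
For each $k$ there is $c_k\in(0,1)$ with the following property. Suppose that every point of $B(0,\rho)$ is within $c_k\rho$ of a finite set $Z\subset\R^d$. Then every linear functional $\ell$ on $\cP_k$ can be written as $\ell(p)=\sum_{z\in Z}v_zp(z)$ with
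\[
\sum|v_z|\le2\sup\{\ell(p):\ \textstyle\sup_{B(0,\rho)}|p|\le1\}.
\]
\end{lem}

\begin{proof}
By scaling and equivalence of norms, $\sup_{B(0,2\rho)}\|\nabla p\|\le C_k\rho^{-1}\sup_{B(0,\rho)}|p|$. So $\sup_{B(0,\rho)}|p|\le2\max_Z|p|$ if $c_k$ is small. Regard $\cP_k$ as a subspace of $\ell^\infty(Z)$ and apply the Hahn-Banach Theorem.
\end{proof}

The next lemma gives weights that reproduce $\Delta$ exactly on $V_2$ and have most of their mass within distance $\cO(\rho)$ of $x_a$.

\begin{lem}\label{lem:stencil}
There is $C_0$ such that for every $a$ and every $\rho\in[C_0h,\frac12]$, some $w\in\R^n$ satisfies
\begin{gather*}
\sum_bw_b\big(F(x_b)-F(x_a)\big)=\Delta F(x_a)\quad\text{for all }F\in V_2,\\
\sum_b|w_b|\le C\rho^{-2},\qquad\sum_b|w_b|\min(1,\dist(x_a,x_b))^{s+2}\le C\rho^s .
\end{gather*}
\end{lem}

\begin{proof}
Use the chart centred at $x_a$, in which $\Delta F(x_a)=\Delta_0F(0)$. If $C_0$ is large, Lemma \ref{lem:norming} gives weights $w'$ on the samples in $B(0,2\rho)$ that represent $p\mapsto\Delta_0p(0)$ on $\cP_{s_+}$, with $\sum|w'_b|\le C\rho^{-2}$. By Taylor's Theorem and Proposition \ref{prop:harm}(i), the functional
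\[
\ell(F)=\Delta F(x_a)-\sum_bw'_bF(x_b)
\]
satisfies $|\ell(F)|\le C\rho^s\|F\|_\infty$ on $V_2$.

On $V_2$ we also have $\|\nabla F\|_\infty\le C\|F\|_\infty$. As $h$ is small, this gives $\|F\|_\infty\le2\max_b|F(x_b)|$. By the Hahn-Banach Theorem, $\ell(F)=\sum_bw''_bF(x_b)$ with $\sum|w''_b|\le C\rho^s$. Put $w=w'+w''$. Taking $F=1$ shows that $\sum w_b=0$, and all three claims follow.
\end{proof}

\subsection{Perturbations}

\subsubsection{Linear errors}

\begin{lem}\label{lem:linear}
For every $a$, $\min J_a\le C\cE$.
\end{lem}

\begin{proof}
Take $w$ from Lemma \ref{lem:stencil}, so that $\sum w_b(\Phi(x_b)-\Phi(x_a))=\Delta\Phi(x_a)$. By Lemma \ref{lem:map}(e), the first term of $J_a(w)$ is $\cO(\eta\rho^{-2})$. Since $\|Y_b-Y_a\|\le C\min(1,\dist(x_a,x_b))+2\eta$, the second term is $\cO(\eta\rho^{-2}+\sigma\rho^s)$. Choose
\[
\rho=\max\Big(C_0h,\ \tfrac12\min\big(1,(\eta/\sigma)^{1/(s+2)}\big)\Big).
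\]
If $\eta\ge\sigma$, then $\rho=\frac12$ and $J_a(w)\le C\eta$. Otherwise $J_a(w)\le C(\eta^{s/(s+2)}\sigma^{2/(s+2)}+\sigma h^s)$. Now use \eqref{eq:E}.
\end{proof}

\subsubsection{Quadratic errors}

Weights with a small value of $J_a$ also act correctly on squares.

\begin{lem}\label{lem:quadratic}
For every $a$, $\|G_a-\Gamma(x_a)\|\le C\cE$.
\end{lem}

\begin{proof}
Let $\xi\in\R^q$ be a unit vector and let $f=\ip\xi\phi$. Proposition \ref{prop:harm}(iii) gives $f^2=F_1+R_1$, with $F_1\in V_{1/2}$, $\|F_1\|_2\le C$ and $\|R_1\|_{C^{s+2}}\le C\sigma$. By (iv) and (i), some $F_2\in V_{\kappa/2}$ has the same Taylor polynomial of degree $s_+$ at $x_a$ as $R_1$, and satisfies $\|F_2\|_2+\|F_2\|_{C^{s+2}}\le C\sigma$. So $R=R_1-F_2$ satisfies
\[
|R(x)|\le C\sigma\min(1,\dist(x,x_a))^{s+2},\qquad\Delta R(x_a)=0 .
\]
The function $(f-f(x_a))^2-R$ vanishes at $x_a$. It is a constant plus $F_1+F_2-2f(x_a)f$, and this sum is an element of $V_{1/2}$ with bounded $L^2$ norm. Lemma \ref{lem:map}(a),(b) therefore gives $\xi'\in\R^r$ with $\|\xi'\|\le C$ and
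\begin{equation}\label{eq:square}
(f-f(x_a))^2=\ip{\xi'}{\Phi-\Phi(x_a)}+R .
\end{equation}
Applying $\Delta$ at $x_a$ gives $2\xi^\top\Gamma(x_a)\xi=\ip{\xi'}{\Delta\Phi(x_a)}$. Evaluating \eqref{eq:square} at $x_b$ and using Lemma \ref{lem:map}(c),(e) gives
\[
\ip\xi{y_b-y_a}^2=\ip{\xi'}{Y_b-Y_a}+\cO\big(\eta+\sigma\|Y_b-Y_a\|^{s+2}\big).
\]
Multiply by the minimizing weights $w_b$ and sum over $b$. We obtain
\[
2\xi^\top G_a\xi=\ip{\xi'}{DY_a}+\cO(J_a(w))=2\xi^\top\Gamma(x_a)\xi+\cO(J_a(w)+\eta).
\]
Both matrices are symmetric, so Lemma \ref{lem:linear} finishes the proof.
\end{proof}

\subsubsection{Interpolation errors}

Say that a pair $(y,G)$ \emph{represents} $x\in M$ if $\|y-\phi(x)\|\le\beta$ and $\|G-\Gamma(x)\|\le\beta$.

\begin{lem}\label{lem:virtual}
The constants $\tau$ and $C_*$ can be chosen so that every virtual sample represents some point, and every point is represented by some virtual sample.
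\end{lem}

\begin{proof}
\emph{Coordinates.} Fix $a$. By Lemmas \ref{lem:map}(d) and \ref{lem:quadratic}, $\pi_a$ is defined and $\|\pi_a\|\le C$. The map $U=\pi_a(\phi-\phi(x_a))$ is bounded in $C^2$, and $\|u_{ab}-U(x_b)\|\le C\eta$. In the chart $z$ centred at $x_a$,
\[
\partial U(0)\,\partial U(0)^\top=\pi_a\Gamma(x_a)\pi_a^\top=I+\cO(\cE).
\]
So $U$ is a $2$-bi-Lipschitz diffeomorphism from a ball $B(0,c)$ onto a set containing $B(0,c/2)$. Write $x(u)$ for its inverse. It is defined for $\|u\|\le\varrho$ once $r_0$ is large and $\eta_0$ is small in terms of $\tau$.

\emph{Existence of weights.} Let $\|u'\|\le\varrho$, and choose $x_b$ within $h$ of $x(u')$. Then $\|y_b-y_a\|\le C\varrho$ and $\|u_{ab}-u'\|\le C(h+\eta)=C\tau\varrho$, with $C$ independent of $\tau\le1$. For small $\tau$ it follows that $b\in N_a$ and that Lemma \ref{lem:norming} applies to $\{u_{ab}:b\in N_a\}$ with $k=m$ and $\rho=\varrho$. Hence every $u$ with $\|u\|\le\varrho$ admits weights that satisfy \eqref{eq:reproduce} and $\sum|v_b|\le2$.

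Every $x\in M$ is within $h$ of some $x_a$. For that $a$ and small $\tau$, we have $x=x(u)$ with $\|u\|\le Ch\le\varrho$. We now fix $\tau$. It remains to show that a virtual sample built from $a$ and $u$ is within $\cO(\cE)$ of $(\phi(x(u)),\Gamma(x(u)))$.

\emph{Accuracy.} Let $f=\ip\xi\phi$ with $\|\xi\|=1$, and let $W$ be either $f$ or $\|\nabla f\|^2$. Let $\tilde f$ be $f^\sharp$ plus the Taylor polynomial of $f^\flat$ of degree $s_+$, in the notation of Proposition \ref{prop:harm}(ii). Then $\tilde f$ has bounded derivatives of every order, and
\[
f-\tilde f=\cO(\sigma\|z\|^{s+2}),\qquad\partial f-\partial\tilde f=\cO(\sigma\|z\|^{s+1}).
\]
The rescaled coefficients $g^{jk}$ differ from their Taylor polynomials of degree $\lfloor s\rfloor$ by $\cO(\sigma\|z\|^s)$. Hence
\[
W=\tilde W+\cO(\sigma\|z\|^s),\qquad U=\tilde U+\cO(\sigma\|z\|^{s+2}),
\]
where $\tilde W$ and $\tilde U$ have bounded derivatives of every order, $\tilde U(0)=0$ and $\partial\tilde U(0)=\partial U(0)$. Let $p$ be the Taylor polynomial of $\tilde W\circ\tilde U^{-1}$ of degree $m$ at $0$. Then $|p|\le C$, and for $\|z\|\le c$,
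\[
W(z)=p(U(z))+\cO(\|z\|^{m+1}+\sigma\|z\|^s).
\]
By Lemma \ref{lem:map}(c), the point $x(u)$ and the points $x_b$ with $b\in N_a$ all have $\|z\|\le C(h+\eta)$. At these points the error is $\cO(\cE)$, by \eqref{eq:E}. Therefore
\[
\sum v_bW(x_b)=\sum v_b\,p(u_{ab})+\cO(\cE)=p(u)+\cO(\cE)=W(x(u))+\cO(\cE).
\]
In the two cases, $\ip\xi{y_b}$ and $\xi^\top G_b\xi$ equal $W(x_b)+\cO(\cE)$, by Lemmas \ref{lem:map}(e) and \ref{lem:quadratic}. Take the supremum over $\xi$, and let $C_*$ be the resulting constant.
\end{proof}

\subsection{Loss}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $F$ satisfy the constraints in Step 3. Every $x$ is represented by a virtual sample $(y,G)$, so $\phi(x)\in B(y,\beta)$ and $\Gamma(x)\preceq G+\beta I$. Thus
\[
\|\nabla(F\circ\phi)(x)\|^2=\nabla F(\phi(x))^\top\Gamma(x)\nabla F(\phi(x))\le1 .
\]
Since $\phi(x_a)\in B(y_a,\eta)$ and $\phi(x_b)\in B(y_b,\eta)$, we get $\Lambda\hat d(x_a,x_b)\le\dist(x_a,x_b)$.

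For the other direction, $\Sigma=\phi(M)$ is a smooth compact submanifold of $\R^q$. By Lemma \ref{lem:map}(b),(c), the distance from $\phi(x')-\phi(x)$ to the tangent space of $\Sigma$ at $\phi(x)$ is at most
\[
C\min(1,\dist(x,x'))^2\le C\|\phi(x')-\phi(x)\|^2 .
\]
By Federer's criterion \cite[Theorem 4.18]{Federer}, such a bound implies that $\Sigma$ has reach at least some $c_0>0$. In particular $c_0$ does not depend on $q$. The nearest point projection $\Pi$ onto $\Sigma$ is then smooth in the open $c_0$-tube around $\Sigma$. Its derivative at $y'$ is the tangential projection at $\Pi y'$ followed by $(I-S)^{-1}$, where $S$ is the shape operator in the direction $y'-\Pi y'$ and $\|S\|\le\|y'-\Pi y'\|/c_0$.

Let $f$ be smooth on $M_\Lambda$ with $\|\nabla f\|_\infty\le1$. Let $F\in C^\infty(\R^q)$ equal $f\circ\phi^{-1}\circ\Pi$ on the $c_0/2$-tube. In that tube,
\[
\|\nabla F\|\le C,\qquad\|\nabla F(y')-\nabla F(\Pi y')\|\le C\|y'-\Pi y'\| .
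\]
Let $(y,G)$ be a virtual sample representing $x$, and let $y'\in B(y,\beta)$. Then $y'$ lies in the tube because $\beta$ is small. Write $\Pi y'=\phi(x')$. We have $\|y'-\phi(x')\|\le2\beta$ and $\|\phi(x')-\phi(x)\|\le4\beta$. By Lemma \ref{lem:map}(c),(d), it follows that $G+\beta I=\Gamma(x')+\cO(\beta)$. Therefore
\[
\nabla F(y')^\top(G+\beta I)\nabla F(y')=\|\nabla f(x')\|^2+\cO(\beta)\le1+C\beta ,
\]
and $F/(1+C\beta)$ satisfies the constraints. On $B(y_a,\eta)$ we have $F=f(x_a)+\cO(\eta)$, and likewise for $b$. Taking the supremum over $f$ in \eqref{eq:connes} gives
\[
\Lambda\hat d(x_a,x_b)\ge\frac{\dist(x_a,x_b)-C\eta}{1+C\beta}.
\]
Divide by $\Lambda$, and recall that $\dist=\Lambda\,\dist_M$ and $\Lambda\asymp r^{1/d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Take $\theta=\frac12$, a non-integer $s>\max(2,d)N$, and $A$ with $M\in\cM(d,s,A)$. Enlarge $r_0$ so that $|\lambda_{r_0}|\ge1$, and choose $\delta_0$ with $\lfloor\delta_0^{-d/2}\rfloor\ge r_0$. Theorem \ref{thm:upper} applies to the first $r'=\min(r,\lfloor\delta^{-d/2}\rfloor)$ eigenpairs with $\eta=\epsilon$. By Young's Inequality,
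\[
\big(\epsilon\,r'^{-2/d}\big)^{s/(s+2)}\le\epsilon+r'^{-s/d}\le\epsilon+C(r^{-N}+\delta^N).
\]
For the second claim, use $r_0$ eigenpairs and $s/(s+2)\ge1-1/N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stoch}]
Take $r_0$ from Corollary \ref{cor:smooth} with $N=2$. Equidistribution from a positive density implies that the covering radius tends to $0$ almost surely. Any sequence $Z_n\ge0$ that tends to $0$ almost surely is eventually bounded by a deterministic positive null sequence. Indeed, choose increasing $n_k$ with $\mathbb P(\sup_{n\ge n_k}Z_n>1/k)\le2^{-k}$ and apply the Borel-Cantelli Lemma. This gives $\eta_n$ and $\delta_n$, and Corollary \ref{cor:smooth} gives the first claim.

For the second claim take $\eta_n=n^{-\gamma''}$ with $\max(\gamma',0)<\gamma''<\gamma$, and $\delta_n=n^{-1/(2d)}$. A union bound over a $\delta_n/2$-net and the Borel-Cantelli Lemma show that the sample is eventually a $\delta_n$-net. Apply Corollary \ref{cor:smooth} with $N$ large.
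\end{proof}

\subsection{Lower bounds}

We now use unscaled metrics on the torus $(\R/2\pi\Z)^d$, $d\ge2$. Let $g_0$ be the flat metric, and let $-\Theta$ be its $r$th non-zero eigenvalue. Then $\Theta$ is an integer and $\Theta\asymp r^{2/d}$. For an integer $K\ge10\sqrt\Theta$ and $\alpha=\pm\frac12K^{-s}$, put
\[
g_\alpha=(1+\alpha\cos Kz_1)(dz_1^2+dz_2^2)+dz_3^2+\dots+dz_d^2,\qquad \varpi=|\alpha|\Theta K^{-2}.
\]
Note that $\varpi\le|\alpha|\Theta\le1/200$. The Laplacian of $g_\alpha$ is
\[
(1+\alpha\cos Kz_1)^{-1}(\partial_1^2+\partial_2^2)+\partial_3^2+\dots+\partial_d^2 .
\]
So the coordinates are harmonic, and $g_\alpha\in\cM$ for all $K$ once $A$ is large.

\begin{lem}\label{lem:mathieu}
For each $\bk\in\Z^d$ with $\|\bk\|^2\le\Theta$, the metric $g_\alpha$ has an eigenfunction
\[
u_\bk=e^{i\bk\cdot z}\sum_{j\in\Z}p_je^{ijKz_1},\qquad p_j\in\R,\quad p_0=1,\quad\sum_{j\ne0}|p_j|\le5\varpi,
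\]
with $u_{-\bk}=\overline{u_\bk}$. Its eigenvalue is within $\varpi$ of $-\|\bk\|^2$ and is the same for $\alpha$ and $-\alpha$. These eigenfunctions are orthogonal, and they account for all eigenvalues of modulus at most $\Theta+\frac12$.
\end{lem}

\begin{proof}
The function $u_\bk$ has eigenvalue $-(\nu+k_3^2+\dots+k_d^2)$ if
\begin{equation}\label{eq:mathieu}
\big((k_1+jK)^2+k_2^2-\nu\big)p_j=\tfrac12\nu\alpha\,(p_{j-1}+p_{j+1})\qquad\text{for all }j .
\end{equation}
For $\nu\in[0,2\Theta]$ and $j\ne0$, the factor on the left is at least $K^2/2$. With $p_0=1$, the equations for $j\neq0$ form a fixed point problem in $\ell^1$ with contraction constant $4\varpi$. Its solution is real, is continuous in $\nu$, and satisfies $\sum_{j\ne0}|p_j|\le5\varpi$.

The equation for $j=0$ reads $k_1^2+k_2^2=\nu(1+\frac\alpha2(p_1+p_{-1}))$. It has a root in $[0,2\Theta]$ by the Intermediate Value Theorem, and we take the smallest one. Then $|\nu-k_1^2-k_2^2|\le5\varpi|\alpha|\Theta\le\varpi$. The resulting function is smooth by elliptic regularity. The substitutions $(\alpha,p_j)\mapsto(-\alpha,(-1)^jp_j)$ and $(\bk,p_j)\mapsto(-\bk,p_{-j})$ preserve \eqref{eq:mathieu}, which gives the two symmetries.

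Translations with $z_1$-component in $(2\pi/K)\Z$ are isometries. They act on the different $u_\bk$ by different characters, so the $u_\bk$ are orthogonal. Finally, Rayleigh quotients for $g_\alpha$ are at least $(1-|\alpha|)/(1+|\alpha|)$ times those for $g_0$, and
\[
(\Theta+\tfrac12)\frac{1+|\alpha|}{1-|\alpha|}<\Theta+1 .
\]
By the min-max principle there are no further eigenvalues of modulus at most $\Theta+\frac12$.
\end{proof}

Let $o=0$ and $o'=(0,\pi,0,\dots,0)$. Their flat distance is $\pi$.

\begin{lem}\label{lem:gap}
If $\alpha>0$, then $\dist_{g_{-\alpha}}(o,o')\le\pi-\pi\alpha/2$ and $\dist_{g_\alpha}(o,o')\ge\pi$.
\end{lem}

\begin{proof}
The straight segment has $g_{-\alpha}$-length $\pi\sqrt{1-\alpha}$. A path from $o$ to $o'$ that stays in $|z_1|\le\pi/(2K)$ has $g_\alpha$-length at least $\pi$, because $g_\alpha\ge g_0$ there. Along any other path, $z_1$ has total variation at least $\pi/K$ and $z_2$ has total variation at least $\pi$. So its $g_\alpha$-length is at least $\pi\sqrt{(1-\alpha)(1+K^{-2})}$. This is at least $\pi$ because $\alpha\le K^{-2}/2$.
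\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\Theta\le C\delta^{-2}$, there is an even integer $n_0\asymp1/\delta$ such that $n_0\ge10\sqrt\Theta$ and the grid $(2\pi/n_0)\Z^d$ is a $\delta$-net for every metric $g\le2g_0$. This grid is the sample. It contains $o$ and $o'$.

Take the real and imaginary parts of $\sqrt2(2\pi)^{-d/2}u_\bk$, for one $\bk$ from each pair $\pm\bk\ne0$. Order them by eigenvalue and keep the first $r$. By Lemma \ref{lem:mathieu} they form an $r$-frame for $g_\alpha$, with diagonal Gram matrix close to $I$. The same construction with $e^{i\bk\cdot z}$, in the same order, gives an orthonormal $r$-frame for $g_0$.

The restrictions of this flat frame to the grid are orthogonal to each other and to the constants. So, together with any non-increasing list of $r$ negative numbers, they are the first $r$ eigenpairs of a symmetric negative semidefinite matrix. We always use these eigenvectors. For each term of $\cE$ it suffices to find data that are $\eta$-accurate for two metrics in $\cM$ whose values of $\dist(o,o')$ differ by at least $c$ times that term.

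\emph{The term $\eta$.} The flat eigenpairs are $\eta$-accurate for both $g_0$ and $(1+\eta)g_0$. The two distances differ by $\pi(\sqrt{1+\eta}-1)\ge c\eta$.

\emph{The term $(\eta r^{-2/d})^{s/(s+2)}$.} If $\eta=0$ or $\eta>r^{-s/d}$, this term is at most $\eta$. Otherwise put
\[
K=\Big\lceil\max\big(10\sqrt\Theta,\ (4\Theta/\eta)^{1/(s+2)}\big)\Big\rceil\asymp(\Theta/\eta)^{1/(s+2)},\qquad\alpha=\tfrac12K^{-s}.
\]
By Lemma \ref{lem:mathieu}, the flat eigenpairs are $8\varpi$-accurate for $g_{-\alpha}$, and $8\varpi\le\eta$. By Lemma \ref{lem:gap}, the distances for $g_0$ and $g_{-\alpha}$ differ by at least $cK^{-s}\ge c(\eta r^{-2/d})^{s/(s+2)}$.

\emph{The term $\delta^s$.} Put $K=n_0$ and $\alpha=\frac12K^{-s}$. The metrics $g_\alpha$ and $g_{-\alpha}$ have the same first $r$ eigenvalues, and we use these as the data. For either metric, $u_\bk$ equals $(\sum_jp_j)e^{i\bk\cdot z}$ on the grid. The factor $\sum_jp_j$ is real and within $5\varpi$ of $1$. Dividing by it gives a frame that agrees exactly with the flat frame on the grid. So the data are $0$-accurate for both metrics. By Lemma \ref{lem:gap}, the distances differ by at least $cK^{-s}\ge c\delta^s$.
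\end{proof}

\appendix
\section{Harmonics}

We prove Proposition \ref{prop:harm}. The plan is to compare the spectrum of $\Delta$ with Euclidean frequencies in a chart, in both directions, with error $\cO(\mu^{-s})$. Products can then be handled in the chart.

We work on $M_\mu$ with $\mu$ larger than a constant. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Interior Schauder and $L^p$ estimates \cite[Chapters 6 and 9]{GT} give, for some $j_0=j_0(d,s)$ and in each chart,
\begin{align}
\|f\|_{C^{s+2}}&\le C(\|\Delta f\|_{C^s}+\|f\|_\infty),\label{eq:schauder}\\
\|f\|_{C^{s+2}(B(0,1))}&\le C\sum_{j\le j_0}\|\Delta^jf\|_{L^2(B(0,2))}.\label{eq:local}
\end{align}
The coordinate functions are harmonic and have bounded gradient. So interior Schauder estimates also bound the transition maps in $C^{s+2}$, away from the edges of the charts. In particular, for functions supported in $B(0,\mu/2A)$ in one chart, the $C^s$ and $C^{s+2}$ norms on $M_\mu$ are comparable to the Euclidean ones.

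The first lemma uses the finite propagation speed method of \cite{CGT}.

\begin{lem}\label{lem:mult}
For every even Schwartz function $\psi$,
\[
\|\psi(\sqrt{-\Delta})f\|_{C^{s+2}}\le C_\psi\min(\|f\|_\infty,\|f\|_2).
\]
If $\omega\mu$ is larger than a constant, then
\begin{equation}\label{eq:bernstein}
\|\Delta f\|_\infty\le C\omega^2\|f\|_\infty\ \text{ for }f\in V_\omega,\qquad
\|f\|_\infty\le C\omega^{-2}\|\Delta f\|_\infty\ \text{ for }f\in C^2,\ f\perp V_\omega .
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:local}. As $t^{2j}\psi(t)$ is again even and Schwartz, it suffices to bound the $L^2$ norm of $\psi(\sqrt{-\Delta})f$ on $B(0,2)$. The bound by $\|f\|_2$ is the Spectral Theorem. For the other bound, write
\[
\psi(\sqrt{-\Delta})=\frac1{2\pi}\int\hat\psi(t)\cos(t\sqrt{-\Delta})\,dt .
\]
Waves travel at unit speed. So the $L^2$ norm of $\cos(t\sqrt{-\Delta})f$ on $B(0,2)$ is at most that of $f$ on a metric ball of radius $3+|t|$, which is $\cO((1+|t|)^{d/2}\|f\|_\infty)$. Integrate in $t$.

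Applying this on $M_{\omega\mu}$ shows that $\psi(\sqrt{-\Delta}/\omega)$ is bounded on $L^\infty$ by $C_\psi$. The choice $\psi(t)=t^2\chi(t/2)$ gives the first bound in \eqref{eq:bernstein}. For the second, take $\psi(t)=-t^{-2}e^{-t^2}(1-\chi(t))$. If $f\perp V_\omega$, then
\[
f=-\int_0^{\omega^{-2}}e^{t\Delta}\Delta f\,dt+\omega^{-2}\psi(\sqrt{-\Delta}/\omega)\Delta f ,
\]
and the heat semigroup is a contraction on $L^\infty$.
\end{proof}

For a bounded continuous function $u$ on $\R^d$, let $\app_t(u)$ be its uniform distance from the bounded functions with Fourier support in the closed ball of radius $t$. For a parameter $R\ge1$, and for $\omega\in\{0,1,2\}$ and $j\in\{0,2\}$, define
\[
\|u\|_{\omega,j}=\|u\|_\infty+\sup_{t>0}\,(Rt)^s(1+t)^j\app_{\omega+t}(u).
\]
Let $S$ be the Fourier multiplier with symbol $\chi(\|\xi\|/8)$. Let $[u]_p$ be the H\"older seminorm of non-integer order $p$. We use the Littlewood-Paley description of H\"older spaces \cite{Triebel}: for non-integer $p>0$, the $C^p$ norm is comparable to the supremum over $l$ of $2^{lp}$ times the uniform norm of the $l$th dyadic piece.

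\begin{lem}\label{lem:euclid}
The following hold with constants independent of $R$.
\begin{enumerate}[label=(\alph*)]
\item $\|uv\|_{\omega+\omega',j}\le C\|u\|_{\omega,j}\|v\|_{\omega',j}$ if $\omega+\omega'\le2$.
\item $\|u\|_{\omega,j}\le C(\|u\|_\infty+R^s[u]_s+R^s[u]_{s+j})$.
\item $\|u-Su\|_{C^{s+j}}\le CR^{-s}\|u\|_{\omega,j}$. If $T$ is a multiplier with smooth symbol supported in $\|\xi\|\le8$, then $\|Tu\|_{\omega,2}\le C_T\|u\|_{\omega,0}$.
\item The derivatives of $u$ of order at most $2$ have $\|\cdot\|_{\omega,0}$ norm at most $C\|u\|_{\omega,2}$.
\item $\|u\|_{1,2}\le C(\|\Delta_0u\|_{1,0}+\|u\|_\infty)$ for $u\in C_c^\infty(\R^d)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), multiply near-best approximations of radii $\omega+t/2$ and $\omega'+t/2$. Part (b) is Jackson's Inequality $\app_t(u)\le Ct^{-p}[u]_p$, for $p=s$ and $p=s+j$.

For (c), $u-Su$ is the sum over $l\ge3$ of the pieces with symbols $\chi(\|\xi\|/2^{l+1})-\chi(\|\xi\|/2^l)$. The $l$th symbol vanishes near the ball of radius $\omega+2^{l-3}$. So the $l$th piece has uniform norm at most
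\[
C\,\app_{\omega+2^{l-3}}(u)\le CR^{-s}2^{-l(s+j)}\|u\|_{\omega,j},
\]
which gives the first claim. The operator $T$ is convolution with an integrable kernel. Hence $\app_t(Tu)\le C_T\app_t(u)$ for all $t$, and $\app_t(Tu)=0$ for $t\ge8$. This gives the second claim.

For (d), apply the second claim of (c) to the derivatives of $Su$. Apply the first claim, followed by (b), to the derivatives of $u-Su$.

For (e), split $u$ into three pieces by the symbols $\chi(\|\xi\|)$, $\chi(\|\xi\|/8)-\chi(\|\xi\|)$ and $1-\chi(\|\xi\|/8)$. The first piece has Fourier support in the unit ball, so its norm is $\cO(\|u\|_\infty)$. The second is $T\Delta_0u$ with $T$ as in (c). The third has no frequencies below $4$, so
\[
\|u-Su\|_{C^{s+2}}\le C\|\Delta_0u-S\Delta_0u\|_{C^s}\le CR^{-s}\|\Delta_0u\|_{1,0},
\]
and (b) applies.
\end{proof}

Now fix a chart, and let $R=c_1\mu$ with a constant $c_1\le1/(2A)$ chosen below. Put
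\[
\zeta_i(z)=\chi(2^i\|z\|/R),\qquad\zeta=\zeta_{\lceil s\rceil},\qquad H^{jk}=\zeta_0\,(g^{jk}-I^{jk}).
\]
Thus $\zeta_{i-1}=1$ near the support of $\zeta_i$. The function $H^{jk}(R\,\cdot)$ has $C^s$ norm $\cO(c_1)$, so $\|H^{jk}\|_{0,0}\le Cc_1$ by Lemma \ref{lem:euclid}(b). For $i\ge1$,
\[
\Delta(\zeta_iu)=\zeta_i\Delta u+T_iu,\qquad
T_iu=(I^{jk}+H^{jk})(2\,\partial_j\zeta_i\,\partial_ku+u\,\partial_j\partial_k\zeta_i).
\]
Lemma \ref{lem:euclid}(a),(b),(d) gives
\begin{equation}\label{eq:comm}
\|T_iu\|_{\omega,0}\le C_iR^{-1}\|u\|_{\omega,2},\qquad T_iu=T_i(\zeta_{i-1}u)=\zeta_{i-1}T_iu .
\end{equation}

\begin{lem}\label{lem:forward}
There are constants $c_1$ and $\kappa_1\le1$ such that $\|\zeta f\|_{1,2}\le C\|f\|_\infty$ for all $f\in V_{\kappa_1}$.
\end{lem}

\begin{proof}
Let $n_i$ be the supremum of $\|\zeta_if\|_{1,2}$ over $f\in V_{\kappa_1}$ with $\|f\|_\infty\le1$. By Lemmas \ref{lem:mult} and \ref{lem:euclid}(b), $n_i\le C_iR^s$. For $i\ge1$,
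\[
\Delta_0(\zeta_if)=\zeta_i\Delta f-H^{jk}\partial_j\partial_k(\zeta_if)+T_i(\zeta_{i-1}f).
\]
Here $\Delta f$ is again in $V_{\kappa_1}$, and $\|\Delta f\|_\infty\le C\kappa_1^2$ by \eqref{eq:bernstein}. Lemma \ref{lem:euclid}(a),(d),(e) and \eqref{eq:comm} give
\[
n_i\le C(\kappa_1^2+c_1)\,n_i+C_iR^{-1}n_{i-1}+C,
\]
where $C$ does not depend on $i$, $c_1$ or $\kappa_1$. Choose $c_1$ and $\kappa_1$ so that $C(\kappa_1^2+c_1)\le\frac12$. By induction $n_i\le C_i(1+R^{s-i})$. Take $i=\lceil s\rceil$.
\end{proof}

\begin{lem}\label{lem:backward}
There is a constant $K\ge2$ such that $P=\chi(\sqrt{-\Delta}/K)$ satisfies
\[
\|\zeta u-P(\zeta u)\|_{C^{s+2}}\le CR^{-s}\|u\|_{2,2}.
\]
\end{lem}

\begin{proof}
Let $Q=1-P$. By Lemma \ref{lem:mult}, $Q$ is bounded by $C_K$ on $C^s$ and on $C^{s+2}$. Its range is orthogonal to $V_{K/2}$. For $F\perp V_{K/2}$, we get from \eqref{eq:bernstein} and \eqref{eq:schauder} that
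\[
\|F\|_\infty\le CK^{-2}\|F\|_{C^{s+2}},\qquad\|F\|_{C^{s+2}}\le C\|\Delta F\|_{C^s}.
\]
Interpolating the first inequality gives $\|F\|_{C^s}\le b_K\|F\|_{C^{s+2}}$, where $b_K\to0$ as $K\to\infty$, uniformly in $\mu$.

Let $n_i$ be the supremum of $\|Q(\zeta_iu)\|_{C^{s+2}}$ over $\|u\|_{2,2}\le1$. Lemma \ref{lem:euclid}(c) gives $\|u\|_{C^{s+2}}\le C$, so $n_i\le C_{K,i}$. For $i\ge1$ write
\[
\Delta(\zeta_iu)=\zeta_iv+R^{-1}\zeta_{i-1}v',\qquad v=(I^{jk}+H^{jk})\partial_j\partial_ku,\qquad v'=R\,T_iu .
\]
Then $\|v\|_{2,0}\le C$ and $\|v'\|_{2,0}\le C_i$. By Lemma \ref{lem:euclid}(c), $\|Sv\|_{2,2}\le C$ and $\|Sv'\|_{2,2}\le C_i$, while $v-Sv$ and $v'-Sv'$ have $C^s$ norm at most $C_iR^{-s}$. Since $Q$ commutes with $\Delta$,
\begin{align*}
\|Q(\zeta_iu)\|_{C^{s+2}}
&\le C\|Q(\zeta_iSv)\|_{C^s}+CR^{-1}\|Q(\zeta_{i-1}Sv')\|_{C^s}+C_{K,i}R^{-s}\\
&\le Cb_K\,n_i+C_{K,i}\big(R^{-1}n_{i-1}+R^{-s}\big),
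\end{align*}
where $C$ does not depend on $i$ or $K$. Choose $K$ with $Cb_K\le\frac12$. By induction $n_i\le C_i(R^{-i}+R^{-s})$. Take $i=\lceil s\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:harm}]
Part (i) is Lemma \ref{lem:mult} on $M_\Lambda$, with $\psi(t)=\chi(t/4)$. Put $\kappa=\kappa_1/(4K)$. Below, $\mu$ is a constant multiple of $\Lambda$. So norms on $M_\mu$ and $M_\Lambda$ are comparable, and $R^{-s}\asymp\sigma$.

For (ii) and (iii) take $\mu=\Lambda/(2K)$. The spaces $V_{2\kappa}$ and $V_{1/2}$ of $M_\Lambda$ are then the spaces $V_{\kappa_1}$ and $V_K$ of $M_\mu$. Part (ii) follows from Lemmas \ref{lem:forward} and \ref{lem:euclid}(c), with $f^\sharp=S(\zeta f)$.

For (iii) put $F=P(f^2)$, so that $\|F\|_2\le\|f^2\|_2\le\|f\|_\infty\|f\|_2$. Choose a partition of unity $(\vartheta_l)$ with a bounded number of terms, such that each $\vartheta_l$ is supported where $\zeta=1$ in some chart and has bounded $C^{s+2}$ norm in the unscaled version of that chart. It exists by the volume bounds: normalize the bumps $\zeta_{\lceil s\rceil+1}$ centred at a maximal $c\mu$-separated set. Lemma \ref{lem:euclid}(b) gives $\|\vartheta_l\|_{0,2}\le C$. So $u_l=\vartheta_l(\zeta f)^2$ satisfies $\|u_l\|_{2,2}\le C\|f\|_\infty^2$, by Lemmas \ref{lem:euclid}(a) and \ref{lem:forward}. Since $\zeta u_l=\vartheta_lf^2$, summing Lemma \ref{lem:backward} over $l$ gives (iii).

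For (iv) and (v) take $\mu=\kappa\Lambda/(2K)$, so that the space $V_{\kappa/2}$ of $M_\Lambda$ is the space $V_K$ of $M_\mu$. Fix a function $\Psi$ on $\R^d$ with $\Psi(0)=1$ whose Fourier transform is smooth, even, non-negative and supported in the unit ball. For $p\in\cP_{s_+}$, the function $\Psi p$ also has Fourier support in the unit ball. So $\|\Psi p\|_{2,2}=\|\Psi p\|_\infty\le C|p|$. By Lemma \ref{lem:backward}, $F_p=P(\zeta\Psi p)$ satisfies
\[
\|F_p\|_2\le C|p|,\qquad\|F_p-\zeta\Psi p\|_{C^{s+2}}\le C\sigma|p| .
\]
The map that sends $p$ to the Taylor polynomial of $\Psi p$ is a fixed automorphism of $\cP_{s_+}$. The map that sends $p$ to the Taylor polynomial of $F_p$ differs from it by $\cO(\sigma)$. So it has a bounded inverse when $\Lambda_0$ is large, which proves (iv).

For (v), use the chart centred at $x$. If $0<\dist(x,x')\le c_2$, let $z'$ be the coordinate of $x'$ and apply (iv) to $p(z)=\ip z{z'}/\|z'\|$. By (i),
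\[
F(x')-F(x)\ge\|z'\|-C\|z'\|^2\ge c\,\dist(x,x')
\]
when the constant $c_2$ is small. If $\dist(x,x')>c_2$, take $F=P(\zeta\Psi)$. As $\hat\Psi$ is a smooth non-negative function, $\sup_{\|z\|\ge c}|\Psi(z)|<1$ for every $c>0$. Hence $F(x)-F(x')\ge c-C\sigma\ge c/2$. In both cases a constant multiple of $F$ satisfies (v).
\end{proof}

\end{document}
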